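# ENERGY GUIDANCE FOR FUNCTIONAL FLOW MATCHING FROM A SINGLE FUBINI IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the general guidance theorem for Functional Flow Matching (Anonymous, 2026), under its original hypotheses. The theorem identifies the velocity correction that steers a path of measures on a Hilbert space toward an energy-reweighted target. We integrate the weighted conditional densities and fluxes before normalizing them. Fubini's theorem then gives one identity, from which both the guided path and its continuity equation are read off. The proof uses no marginalization theorem, posterior measure, or Bayes formula. The identity also extends to paths without absolute continuity and to hard constraints. Separately, we shorten the proof of the accompanying covariance formula.

## 1 INTRODUCTION

### 1.1 FLOW MATCHING

Flow Matching builds a generative model by mixing simple conditional paths, one for each data point (Lipman et al., 2023). It rests on a *marginalization theorem*: a suitable average of the conditional velocities generates the mixture. This holds because the continuity equation is linear in density and flux, the variables also used in dynamic optimal transport (Benamou & Brenier, 2000).

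### 1.2 INFINITE-DIMENSIONAL FLOW MATCHING

Functional Flow Matching (FFM) carries the marginalization theorem to separable Hilbert spaces, assuming that the conditional measures are absolutely continuous with respect to their mixture (Kerrigan et al., 2024). Zhang & Scott (2025) and Shikhman (2026) avoid this assumption by conditioning the velocity of an interpolating process. Li et al. (2026, Theorem 3.1) avoid it for square-integrable conditional fields, and also describe the marginal velocity through its flux measure. These results concern unguided paths.

### 1.3 GUIDANCE OF FLOW MODELS

Energy guidance reweights the data distribution by $e^{-J}$. In Euclidean space, Lu et al. (2023, Theorem 3.1) compute the resulting intermediate densities, Zhang et al. (2025, Theorem 4.1) give the guided velocity, and Feng et al. (2025, Theorem 3.1) write it as an additive correction. Wan et al. (2025, Appendix E.1.2) recover this correction by a brief Bayes computation, taking marginalization as given. Closest in spirit to our argument, Lin et al. (2025, Theorem B.2) average the conditional equations against a conditioned data distribution. All of these formulas are written with Lebesgue densities.

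The Hilbert-space statement is the main theorem of Anonymous (2026, Theorem 1, restated as Theorem 6). Its proof uses five lemmas to transfer the hypotheses of Kerrigan et al. (2024) to the reweighted target. It then invokes their theorem and converts the resulting field back to the original measures.

### 1.4 CONTRIBUTIONS

Our main contribution is a proof of this theorem from the Fubini–Tonelli theorem alone. Averaging conditional continuity equations is an established idea, as described above. The simplification is to keep the original reference measure throughout and divide only at the end, so that the change of measure and the marginalization become two instances of one identity. We also record an extension to weaker hypotheses, and a shorter proof of the covariance formula of Anonymous (2026, Theorem 7). Neither is needed for the main proof.

## 2 METHOD

### 2.1 FUNCTIONAL FLOW MATCHING

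**Setting.** Let $\mathcal F$ be a real separable Hilbert space with a Borel probability measure $\nu$. Vector-valued integrals are Bochner integrals. A field $(v_t)$ *generates* a path of probability measures $(\mu_t)_{t\in[0,1]}$ if it is integrable against $\mathrm d\mu_t\,\mathrm dt$ and

$$\int_0^1\!\!\int_{\mathcal F}\big(\partial_t\varphi+\langle v_t,\nabla_g\varphi\rangle\big)\,\mathrm d\mu_t\,\mathrm dt=0 \tag{1}$$

for every smooth cylindrical test function $\varphi(g,t)$ vanishing for $t$ near $0$ and $1$. As usual, test functions have bounded first derivatives. We use no other property of them.

**Conditional construction.** The inputs of FFM are probability measures $\mu_t^f$, depending measurably on $(t,f)$, and a jointly Borel field $v_t^f(g)$, such that $(v_t^f)$ generates $(\mu_t^f)$ for $\nu$-a.e. $f$. The marginal path is $\mu_t:=\int\mu_t^f\,\mathrm d\nu(f)$.

### 2.2 ENERGY-GUIDED GENERATION

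Let $J:\mathcal F\to\mathbb R$ be measurable, with $Z:=\int e^{-J}\,\mathrm d\nu\in(0,\infty)$. The guided target and path are

$$\mathrm d\nu':=Z^{-1}e^{-J}\,\mathrm d\nu,\qquad \mu_t':=\int_{\mathcal F}\mu_t^f\,\mathrm d\nu'(f).$$

**Theorem 1** (General Guidance for FFM; Anonymous, 2026)**.** *Suppose that:*

*(H1) $\mu_t^f\ll\mu_t$ for almost every $(t,f)$, and the densities $r_t^f(g):=\frac{\mathrm d\mu_t^f}{\mathrm d\mu_t}(g)$ can be chosen jointly measurable in $(t,f,g)$;*

*(H2) $\displaystyle\int_0^1\!\!\int_{\mathcal F}\!\int_{\mathcal F}\big(1+e^{-J(f)}\big)\|v_t^f(g)\|\,\mathrm d\mu_t^f(g)\,\mathrm d\nu(f)\,\mathrm dt<\infty$.*

*Set*

$$v_t(g):=\int_{\mathcal F}v_t^f(g)\,r_t^f(g)\,\mathrm d\nu(f),\qquad Z_t(g):=\int_{\mathcal F}e^{-J(f)}\,r_t^f(g)\,\mathrm d\nu(f), \tag{2}$$

$$\gamma_t(g):=\int_{\mathcal F}\left(\frac{e^{-J(f)}}{Z_t(g)}-1\right)v_t^f(g)\,r_t^f(g)\,\mathrm d\nu(f). \tag{3}$$

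*Then these quantities are well defined $\mathrm d\mu_t\,\mathrm dt$-almost everywhere, and $v_t':=v_t+\gamma_t$ generates $(\mu_t')$.*

Hypothesis (H2) is the sum of the two integrability conditions in the original statement. The idea of the proof is that the term $-1$ in equation 3 cancels $v_t$. Hence $Z_t$ and $Z_tv_t'$ are the integrals, against the same weight $e^{-J}\mathrm d\nu$, of the conditional densities and fluxes. Equation 1 is linear in this pair. The complete proof is in Appendix A.2.

The same argument gives a more general statement. Draw $t$ uniformly, $f\sim\nu$ independently, and $g\sim\mu_t^f$. Let $\nu_t(\mathrm df\mid g)$ be the conditional law of $f$ given $(t,g)$.

**Corollary 2** (Guidance without absolute continuity)**.** *Let $J:\mathcal F\to(-\infty,+\infty]$ be measurable with $Z\in(0,\infty)$, and assume (H2) but not (H1). Replace $r_t^f(g)\,\mathrm d\nu(f)$ by $\nu_t(\mathrm df\mid g)$ in equations 2 and 3. Then $v_t+\gamma_t$ is well defined $\mathrm d\mu_t'\,\mathrm dt$-almost everywhere and generates $(\mu_t')$.*

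The value $J=+\infty$ allows conditioning on any set of positive $\nu$-measure.

### 2.3 COVARIANCE-BASED GUIDANCE

**Gaussian paths.** Let $C_0$ be an injective trace-class covariance operator, with orthonormal eigenbasis $C_0e_i=\lambda_ie_i$ and Cameron–Martin space $\mathcal H=\operatorname{Im}C_0^{1/2}$. For $\sigma_{\min}>0$ and $\sigma_t=1-(1-\sigma_{\min})t$, take

$$\mu_t^f=\mathcal N(tf,\sigma_t^2C_0),\qquad v_t^f(g)=\frac{f-(1-\sigma_{\min})g}{\sigma_t}.$$

As in Anonymous (2026), assume that $\nu(\mathcal H)=1$ and $\int e^{c\|f\|}\,\mathrm d\nu(f)<\infty$ for all $c\ge0$.

**Posterior mean.** A pointwise derivative requires a specific version of the posterior, and we use theirs. Fix $t\in(0,1]$, put $\alpha=t/\sigma_t^2$, and write $f_i=\langle f,e_i\rangle$ and $g_i=\langle g,e_i\rangle$. Let

$$\Psi_f(g):=\exp\Big(\alpha\sum_i\frac{f_ig_i}{\lambda_i}-\frac{\alpha t}{2}\sum_i\frac{f_i^2}{\lambda_i}\Big) \tag{4}$$

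when both series converge, and $\Psi_f(g):=0$ otherwise. Define

$$I_c(g):=\int\Psi_f(g)\,e^{c\|f\|}\,\mathrm d\nu(f),\qquad \mathcal G_t:=\{g:\ 0<I_c(g)<\infty\text{ for all }c\ge0\}.$$

For $g\in\mathcal G_t$, let $\hat g_1(g)$ and $\Sigma_{1|t}(g)$ be the mean and covariance operator of $\nu_t(\mathrm df\mid g):=\Psi_f(g)\,\mathrm d\nu(f)/I_0(g)$. Averaging $v_t^f(g)$ against this measure gives

$$\hat g_1(g)=\sigma_tv_t(g)+(1-\sigma_{\min})g. \tag{5}$$

Outside $\mathcal G_t$, the maps $\hat g_1$ and $v_t$ may be extended in any way that preserves equation 5.

**Theorem 3** (Covariance-based guidance; cf. Anonymous, 2026, Lemma 12 and Theorem 7)**.** *We have $\mu_t(\mathcal G_t)=1$, and $\mathbb 1_{\mathcal G_t}\Psi_f/I_0$ is a version of $\mathrm d\mu_t^f/\mathrm d\mu_t$ for $\nu$-a.e. $f$. For every $g\in\mathcal G_t$, as $k\to0$ in $\mathcal F$,*

$$\hat g_1(g+C_0k)=\hat g_1(g)+\alpha\,\Sigma_{1|t}(g)[k]+O(\|k\|^2). \tag{6}$$

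*If, in addition, $\hat g_1$ is Fréchet differentiable at $g$ and $J$ is Fréchet differentiable at $\hat g_1(g)$, then the field $\gamma_t^{\rm cov}(g):=-\sigma_t^{-1}\Sigma_{1|t}(g)[\nabla J(\hat g_1(g))]$ satisfies*

$$\gamma_t^{\rm cov}(g)=-\frac{\sigma_t}{t}\Big(\sigma_tDv_t(g)+(1-\sigma_{\min})I\Big)C_0[\nabla J(\hat g_1(g))]. \tag{7}$$

The proof is in Appendix A.3.

## 3 COMPARISON WITH EARLIER PROOFS

Table 1 lists what becomes of each ingredient in the original proof of Theorem 1.

| Ingredient in Anonymous (2026) | In Appendix A.2 |
|---|---|
| Lemma 1: equivalence of $\nu$ and $\nu'$ | Not needed |
| Lemma 2: construction of the posterior | Not needed |
| Lemmas 3–4: density of $\mu_t'$, and $0<Z_t<\infty$ | Equation 9 tested on an indicator |
| Lemma 5: existence and value of $\mathrm d\mu_t^f/\mathrm d\mu_t'$ | Not needed |
| Marginalization theorem, cited and applied to $\nu'$ | Replaced by equation 9 tested on a gradient |

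Table 1: Dependencies of the two proofs.

The shortest alternative we know combines a Bayes computation, as in Wan et al. (2025), with one of the later marginalization theorems of Section 1.2. That route still requires a posterior, a Bayes formula for it, and a separate proof of marginalization. As stated, those theorems also assume square integrability or an interpolating process, neither of which is a hypothesis of Theorem 1.

Any proof of Theorem 1 must cover $J=0$, which is the marginalization theorem itself. Ours adds only one substitution to the averaging argument for that case.

## 4 CONCLUSIONS

Exact guidance in function space follows from the linearity of the continuity equation in unnormalized density and flux. Absolute continuity serves only to write the guidance field as an integral against $\nu$.

## 5 LIMITATIONS

As in the original theorem, generation is meant in the weak sense of equation 1. We do not address well-posedness of the guided ODE. Theorem 3 is an exact identity for the approximate field $\gamma_t^{\rm cov}$ and does not bound its distance from $\gamma_t$.

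# APPENDIX

## A ENERGY GUIDANCE FOR FFM

### A.1 SETTING

On $\Omega=[0,1]\times\mathcal F$, write $\mathrm dm=\mathrm d\mu_t\,\mathrm dt$, $\mathrm dm^f=\mathrm d\mu_t^f\,\mathrm dt$ and $\mathrm dm'=\mathrm d\mu_t'\,\mathrm dt$. In this notation, the definitions of the two paths and hypothesis (H1) read

$$m=\int m^f\,\mathrm d\nu(f),\qquad Z\,m'=\int e^{-J(f)}m^f\,\mathrm d\nu(f),\qquad \mathrm dm^f=r_t^f\,\mathrm dm\ \text{ for $\nu$-a.e. }f. \tag{8}$$

We may take $r\ge0$ everywhere, since $|r|$ is another jointly measurable version.

### A.2 MAIN RESULTS

*Proof of Theorem 1.* By (H2) and $Z<\infty$, the function $(1+e^{-J(f)})(1+\|v_t^f\|)\,r_t^f$ is $\nu\otimes m$-integrable. By Fubini's theorem, $v_t$, $Z_t$ and the weighted flux

$$W_t(g):=\int_{\mathcal F}e^{-J(f)}\,v_t^f(g)\,r_t^f(g)\,\mathrm d\nu(f)$$

exist $m$-a.e. and are $m$-integrable, and for all bounded Borel $a:\Omega\to\mathbb R$ and $b:\Omega\to\mathcal F$,

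$$\int_\Omega\big(aZ_t+\langle W_t,b\rangle\big)\,\mathrm dm=\int_{\mathcal F}e^{-J(f)}\left[\int_\Omega\big(a+\langle v_t^f,b\rangle\big)\,\mathrm dm^f\right]\mathrm d\nu(f). \tag{9}$$

First take $(a,b)=(\mathbb 1_A,0)$. This gives $Z_t\,\mathrm dm=Z\,\mathrm dm'$. For $A=\{Z_t=0\}$ the left side vanishes, so $m^f(A)=0$ for $\nu$-a.e. $f$, and hence $m(A)=0$. Thus $\gamma_t$ is defined $m$-a.e. and equals $W_t/Z_t-v_t$. Consequently,

$$Z_t\,\mathrm dm=Z\,\mathrm dm',\qquad W_t\,\mathrm dm=Z\,v_t'\,\mathrm dm'. \tag{10}$$

In particular, $v_t'$ is $m'$-integrable.

Now take $(a,b)=(\partial_t\varphi,\nabla_g\varphi)$. The bracket in equation 9 vanishes for $\nu$-a.e. $f$, because $(v_t^f)$ generates $(\mu_t^f)$. By equation 10, what remains is

$$Z\int_\Omega\big(\partial_t\varphi+\langle v_t',\nabla_g\varphi\rangle\big)\,\mathrm dm'=0.\qquad\square$$

*Proof of Corollary 2.* We use the disintegration theorem: a Borel probability measure on a product of two Polish spaces factors into either of its marginals and a Borel probability kernel (Kallenberg, 2021). Here it gives

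$$\mathrm dm^f(t,g)\,\mathrm d\nu(f)=\nu_t(\mathrm df\mid g)\,\mathrm dm(t,g).$$

The function $(1+e^{-J(f)})(1+\|v_t^f\|)$ is integrable for this measure. Set $W_t(g):=\int e^{-J(f)}v_t^f(g)\,\nu_t(\mathrm df\mid g)$. Fubini's theorem for kernels again gives the integrability of $v_t$, $Z_t$ and $W_t$, together with equation 9.

Testing on indicators yields $Z_t\,\mathrm dm=Z\,\mathrm dm'$, so $Z_t>0$ and $v_t'=W_t/Z_t$ hold $m'$-a.e. Where $Z_t(g)=0$, the weight $e^{-J}$ vanishes $\nu_t(\cdot\mid g)$-a.e., so $W_t(g)=0$. Hence equation 10 still holds, and the last step is unchanged. $\square$

### A.3 APPROXIMATED GUIDANCE

We use the Cameron–Martin formula (Da Prato & Zabczyk, 2014, Chapter 2) in the following form. Let $\rho_t=\mathcal N(0,\sigma_t^2C_0)$. For $f\in\mathcal H$, the first series in equation 4 converges $\rho_t$-a.e., and $\mathrm d\mu_t^f=\Psi_f\,\mathrm d\rho_t$.

The mechanism is the classical exponential-family view of Gaussian posteriors (Efron, 2011). In finite dimensions, the resulting derivative formula is the Hatsell–Nolte identity (see Dytso et al., 2021). The version of the posterior and the translation rule in equation 11 come from Anonymous (2026, Lemma 9), and are reproved here. One Taylor estimate then replaces their logarithmic derivatives of measures and their differentiation of Radon–Nikodym densities.

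*Proof of Theorem 3.*

**The posterior.** The function $\Psi$ is jointly Borel, since the partial sums in equation 4 are continuous. Tonelli's theorem gives

$$\mathrm d\mu_t=I_0\,\mathrm d\rho_t,\qquad \int I_n\,\mathrm d\rho_t=\int e^{n\|f\|}\,\mathrm d\nu(f)<\infty .$$

Since $I_c$ is nondecreasing in $c$, we have $\mathcal G_t=\{I_0>0\}\cap\bigcap_{n\ge1}\{I_n<\infty\}$, and therefore $\mu_t(\mathcal G_t)=1$. It follows that $\mu_t^f(\mathcal G_t)=1$ for $\nu$-a.e. $f\in\mathcal H$. For such $f$ and every Borel set $A$,

$$\int_{A\cap\mathcal G_t}\frac{\Psi_f}{I_0}\,\mathrm d\mu_t=\int_{A\cap\mathcal G_t}\Psi_f\,\mathrm d\rho_t=\mu_t^f(A).$$

**Translation.** Replacing $g$ by $g+C_0k$ adds the convergent series $\sum_if_ik_i=\langle f,k\rangle$ to the first series in equation 4. This does not affect whether that series converges, so for all $f,g,k\in\mathcal F$,

$$\Psi_f(g+C_0k)=e^{\alpha\langle f,k\rangle}\,\Psi_f(g). \tag{11}$$

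For $g\in\mathcal G_t$ we get $0<I_c(g+C_0k)\le I_{c+\alpha\|k\|}(g)<\infty$, so $g+C_0k\in\mathcal G_t$.

**Expansion.** Let $\mathbb E$ denote expectation under $\nu_t(\cdot\mid g)$, and put $Y=f-\hat g_1(g)$. Then $\mathbb EY=0$, and $\|Y\|$ has all exponential moments because $g\in\mathcal G_t$. By equation 11,

$$\hat g_1(g+C_0k)-\hat g_1(g)=\frac{\mathbb E\big[Ye^{\alpha\langle Y,k\rangle}\big]}{\mathbb E\big[e^{\alpha\langle Y,k\rangle}\big]}.$$

For $\|k\|\le1$,

$$\big|e^{\alpha\langle Y,k\rangle}-1-\alpha\langle Y,k\rangle\big|\le\alpha^2\|k\|^2\,\|Y\|^2e^{\alpha\|Y\|}.$$

The numerator is therefore $\alpha\Sigma_{1|t}(g)[k]+O(\|k\|^2)$, and the denominator is $1+O(\|k\|^2)$. This proves equation 6.

If $\hat g_1$ is Fréchet differentiable at $g$, equation 6 gives $\Sigma_{1|t}(g)=\alpha^{-1}D\hat g_1(g)\,C_0$. Equation 5 gives $D\hat g_1(g)=\sigma_tDv_t(g)+(1-\sigma_{\min})I$. Inserting both into the definition of $\gamma_t^{\rm cov}$ proves equation 7. $\square$
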